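# The price of the simplifying assumption: Logarithmic error bounds for truncated vine copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplified vine copulas (SVCs) are routinely fitted to data that violate the simplifying assumption, and stepwise fitting then targets the partial vine copula (PVC). We study how small the Kullback-Leibler divergence from the true copula can be made if the pair-copulas are chosen jointly and without parametric restrictions. Suppose that the true $d$-dimensional copula is a non-simplified regular vine copula, truncated after a fixed number $k$ of trees, whose $(k+1)$-dimensional vine margins have uniformly Lipschitz log-densities. Then an SVC on the same vine has divergence at most $\frac{k(k-1)}{4}\log d+O(1)$. For $k=2$ the leading term is exact: independent copies of a smooth, nondegenerate trivariate copula are at divergence $(\frac12+o(1))\log d$ from the SVCs on all regular vines, whereas the divergence of every PVC is linear in $d$. For every stationary process with finite information rate, stationary simplified D-vines of order $k$ come arbitrarily close to the divergence rate of the best Markov model of order $k$. Without truncation, there are copulas for which every SVC has linear divergence.

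## 1. Introduction

Vine copulas assemble a multivariate dependence model from bivariate pieces (Joe, 1996; Bedford and Cooke, 2002; Aas et al., 2009). Nearly all applications impose the simplifying assumption, under which no conditional copula of the vine varies with its conditioning variables. In high dimensions the vine is usually also truncated after a few trees (Brechmann et al., 2012). For time series, truncation is the Markov property (Nagler et al., 2022).

Few distributions satisfy the simplifying assumption (Hobæk Haff et al., 2010; Stöber et al., 2013), and Nagler and Czado (2016) asked how large the resulting error can be. Spanhel and Kurz (2019) identified the limit of stepwise estimators, the partial vine copula (PVC). By perturbing a trivariate example, they showed that the PVC need not minimize the Kullback-Leibler divergence (KLD) among simplified vine copulas (SVCs). They regarded the minimizer as intractable and did not quantify the gap. Mroz et al. (2021) proved that trivariate SVCs are dense in the uniform metric but nowhere dense with respect to the KLD. Nagler (2025) reviews the debate, and Derumigny (2025) proposes measures of non-simplifyingness that aggregate over the edges of the vine.

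These results suggest that every non-simplified edge adds a fixed amount to the approximation error. We show that this can be true for the PVC and yet false for the best SVC. For a $k$-truncated vine copula with uniformly log-Lipschitz vine margins, the *total* KLD of a suitable SVC is at most $\frac{k(k-1)}4\log d+O(1)$, however many edges violate the assumption. For stationary processes with finite information rate, the infimum of the KLD per observation is the same with and without the simplifying assumption. No smoothness or mixing is needed for this statement. We also prove a matching lower bound for $k=2$ under a nondegeneracy condition, and a linear lower bound for certain untruncated copulas. Both hold over all vine structures and all pair-copulas with positive densities.

The reason for the upper bound is that a pseudo-observation can carry the rounded values of its conditioning variables in its fine digits. A single unconditional pair-copula can then act as a whole family of conditional copulas. Writing these values lowers the likelihood in the early trees, but the last tree recovers all of the loss except a boundary term. The construction uses patchworks and a variant of ordinal sums (Nelsen, 2006; Durante et al., 2013). The accounting resembles chained bits-back coding, where an initial overhead is paid only once (Hinton and van Camp, 1993; Townsend et al., 2019).

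Section 2 collects the definitions. Section 3 states the approximation theorems, Section 4 compares them with the PVC, and Section 5 gives the lower bounds. Section 6 concludes, and the appendix contains the proofs.

Throughout, $d\ge3$, the vector $U=U_{1:d}$ has an absolutely continuous copula $C$ with density $c$, and $C_A$ is the copula of $U_A$. Expectations, entropies $H$ and mutual informations $I(\cdot\,;\cdot)$ refer to $C$. The fractional part of $x$ is $\{x\}$. Table 1 lists further notation.

**Table 1.** Notation.

| Notation | Explanation |
|---|---|
| $C^\perp$ | independence copula |
| $\mathrm{KL}(C\Vert S)$ | $\mathbb E\log(c(U)/s(U))$, where $s$ is the density of $S$ |
| $\mathcal I(C)$ | $\mathrm{KL}(C\Vert C^\perp)$ |
| $N$-grid | partition of the unit cube into cells of side $1/N$ |
| $\bar C_A$ | copula obtained by averaging $c_A$ over the cells of the $N$-grid |
| $C_3^{\otimes m}$ | copula of $m$ independent triples with copula $C_3$ |

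## 2. Simplified vine copulas, truncation, and the partial vine copula

A regular vine $\mathcal V$ on $\{1,\dots,d\}$ is a sequence of trees $T_1,\dots,T_{d-1}$. The nodes of $T_1$ are the variables. The nodes of $T_{j+1}$ are the edges of $T_j$, and two of them may be joined only if they share a node of $T_j$. Tree $T_j$ has $d-j$ edges, written $e=(a,b;D)$ with conditioning set $D$ of size $j-1$.

We call the singletons and the sets $D\cup\{a,b\}$ *blocks*, and identify the nodes of $T_j$ with the blocks of size $j$. The edge $e$ joins $D\cup a$ and $D\cup b$, and for $j\ge2$ their shared node is $D$. We use the following standard facts (Bedford and Cooke, 2002; Kurowicka and Cooke, 2006).

- **(V1)** Each pair $\{a,b\}$ belongs to exactly one edge $(a,b;D)$. The blocks contained in a given block form a regular vine. In particular, two nested blocks are linked by a chain of blocks that grows one variable at a time.
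- **(V2)** If $E$ and $E\cup v$ are distinct blocks, then $E$ can be listed as $b_1,\dots,b_n$ so that each $D_i=\{b_1,\dots,b_i\}$ is a block and the edges inside $E\cup v$ that involve $v$ are $(v,b_i;D_{i-1})$, $i=1,\dots,n$.

**Definition 1 (Simplified vine copula – Joe, 1996; Aas et al., 2009).** Assign a positive bivariate copula density $s_e$ to each edge $e=(a,b;D)$. Set $w_{a|\emptyset}=u_a$ and
$$w_{b|D\cup a}=\int_0^{w_{b|D}}s_e(w_{a|D},z)\,dz,\qquad w_{a|D\cup b}=\int_0^{w_{a|D}}s_e(y,w_{b|D})\,dy .$$
The SVC $S$ has density $s(u)=\prod_e s_e(w_{a|D},w_{b|D})$. It is *$k$-truncated* if $s_e\equiv1$ in all trees after $T_k$. Evaluated at $U$, the functions $w_{a|D}$ give the *pseudo-observations* $W_{a|D}$.

We take versions of the $s_e$ for which these integrals are increasing homeomorphisms of $[0,1]$ in their upper limit. Under $S$, the function $w_{v|E}$ is the conditional cdf of $U_v$ given $U_E$.

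**Definition 2 (Partial vine copula – Spanhel and Kurz, 2019).** Let $c>0$. The PVC of $C$ on $\mathcal V$ is the SVC in which, tree after tree, $s_e$ is the density of $(W_{a|D},W_{b|D})$ under $C$.

**Definition 3 (Truncation error and rounding error).** For $1\le k\le d-1$ and $N\ge2$, let
$$\tau_k=\sum_{j>k}\ \sum_{(a,b;D)\in T_j}I(U_a;U_b\mid U_D),\qquad \omega_k(N)=\max_{A\text{ block},\ |A|=k+1}\mathrm{KL}(C_A\Vert\bar C_A).$$
We call $C$ *$k$-truncated* on $\mathcal V$ if $\tau_k=0$.

Thus $C$ is $k$-truncated if its conditional copulas after tree $k$ are independence copulas. Those in the first $k$ trees are unrestricted. No $k$-truncated model on $\mathcal V$, simplified or not, has a KLD below $\tau_k$; compare Kovács and Szántai (2011).

## 3. Approximation by simplified vine copulas

The main result holds for every vine structure and needs no smoothness.

**Theorem 1 (Price of the simplifying assumption).** *Let $\mathcal V$ be a regular vine and $\mathcal I(C)<\infty$. For all $1\le k\le d-1$, $N\ge2$ and $\varepsilon>0$ there is a $k$-truncated SVC $S$ on $\mathcal V$, with pair-copula densities bounded above and away from zero, such that*
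$$\mathrm{KL}(C\Vert S)\le \tau_k+d\,\omega_k(N)+\binom k2\log N+\varepsilon .\tag{1}$$

The first two terms would also appear for a non-simplified $k$-truncated model of the rounded data. Only the third is due to the simplifying assumption, and it does not depend on $d$.

The case $k=2$ shows the mechanism. In the first tree we use $1/N$ times the rounded true density, and place almost all of the remaining mass on thin diagonal stripes that the data rarely visit. The conditional cdfs then become staircases. Their values at the data lie in a fine periodic set of measure $1/N$, which we call a comb. There is room for $N$ disjoint combs, and we arrange that the comb reveals the rounded conditioning variable.

In the second tree, both arguments of a pair-copula therefore reveal the same value. On the corresponding product of combs, the pair-copula density can be taken to be essentially $N$ times the appropriate conditional copula density. The first tree has $d-1$ edges and the second has $d-2$. The likelihood is thus multiplied by only
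$$N^{-(d-1)}N^{d-2}=1/N .$$

**Corollary 1 (Truncated vine copulas).** *Let $C$ be $k$-truncated on $\mathcal V$, and let the infima run over the $k$-truncated SVCs on $\mathcal V$.*

*(i) Suppose that $\log c_A$ is $\Lambda$-Lipschitz in the maximum norm for every block $A$ of size $k+1$. Then*
$$\inf_S\mathrm{KL}(C\Vert S)\le\frac{k(k-1)}4\log d+\binom k2\log(2+\Lambda)+3 .$$

*(ii) If $c$ is constant on the cells of the $N$-grid, then $\inf_S\mathrm{KL}(C\Vert S)\le\binom k2\log N$.*

Next, let $(U_t)$ be a stationary process with uniform margins. Put $\iota_k=I(U_{k+1};U_{1:k})$, and call $\iota=\lim_k\iota_k$ its information rate. The divergence rate of a transition density $q$ of order $k$ is
$$R(q)=\iota-\mathbb E\log q(U_{k+1}\mid U_{1:k}).$$
By Gibbs' inequality, its minimum over all $q$ is $\iota-\iota_k$.

A *stationary SVC of order $k$* is a $k$-truncated simplified D-vine in time order that uses one pair-copula per tree. It defines a Markov chain of order $k$, and we write $R(S)$ for the rate of its transition density. If $\mathrm{KL}(C_{1:k}\Vert S_{1:k})<\infty$, then $R(S)=\lim_d d^{-1}\mathrm{KL}(C_{1:d}\Vert S_{1:d})$.

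**Theorem 2 (Stationary processes).** *Let $\iota<\infty$. For every $k\ge1$,*
$$\inf_S R(S)=\iota-\iota_k,$$
*where $S$ runs over the stationary SVCs of order $k$ with pair-copula densities bounded above and away from zero. In particular, the infimum over all orders is zero.*

Stationary SVCs are therefore dense in divergence rate among all stationary processes with uniform margins and finite information rate. This is compatible with the nowhere-density theorem of Mroz et al. (2021), because the total divergence in (1) does not tend to zero.

## 4. Comparison with the partial vine copula

The PVC keeps the true copulas in the first tree and cannot use the mechanism above. Its errors can add up, whichever structure is selected.

**Proposition 1 (Linear error of the PVC).** *Let $C_3$ be a trivariate copula with positive density that violates the simplifying assumption for each of the three choices of conditioning variable. There is $\gamma>0$ such that, on every regular vine, the PVC of $C_3^{\otimes m}$ has KLD at least $\gamma m$.*

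The copula $C_3^{\otimes m}$ is 2-truncated on the D-vine that lists the triples one after another. If $\log c_3$ is Lipschitz, Corollary 1 gives an SVC with KLD at most $\frac12\log m+O(1)$. The same gap occurs for stationary processes.

**Example 1.** For $0<\vartheta<1/3$ let
$$c_3(u_1,u_2,u_3)=1+\vartheta\sum_{n=1}^3\cos(2\pi nu_1)\cos(8\pi nu_2)\cos(32\pi nu_3).$$
Consider the stationary second-order Markov chain with density $c(u)=\prod_{t=3}^d c_3(u_{t-2},u_{t-1},u_t)$, and expand this product. Each non-constant term involves at least three variables. Each of them enters through a product of cosines in which one frequency exceeds the sum of the others, so that the product has integral zero. Hence the variables are pairwise independent.

It follows by induction over the trees that the PVC on every regular vine is $C^\perp$, with KLD $(d-2)\,\mathcal I(C_3)$. By Corollary 1, a 2-truncated simplified D-vine loses at most $\frac12\log d+O(1)$.

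## 5. Lower bounds

Let $C_3$ have a positive, twice continuously differentiable density on the closed cube. Assign the roles $x,y,u$ to its three coordinates, and let $F_{x,y}$ be the conditional cdf of $u$ given $(x,y)$. The function
$$V_{x,y}=(\partial_yF_{x,y})\circ F_{x,y}^{-1}$$
on $[0,1]$ describes how a change in $y$ moves the conditional ranks.

**Definition 4 (Nondegenerate copula).** Such a copula $C_3$ is *nondegenerate* if, for each of the six assignments and almost every $(x,y)$, the functions $V_{x,y}$, $\partial_xV_{x,y}$ and $\partial_yV_{x,y}$ are linearly independent.

**Lemma 1 (Existence of nondegenerate copulas).** *The copula $C_3$ of Example 1 is nondegenerate for all sufficiently small $\vartheta>0$.*

**Theorem 3 (Exact asymptotics for two trees).** *Let $C_3$ be nondegenerate.*

*(i) For $d=3m\to\infty$, with the infimum over all SVCs on all regular vines,*
$$\inf_S\mathrm{KL}(C_3^{\otimes m}\Vert S)=\left(\tfrac12+o(1)\right)\log d .$$

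*(ii) Let $(U_t)$ be a stationary second-order Markov chain with $U_{1:3}\sim C_3$. The same formula holds for $C_{1:d}$, with the infimum over all simplified D-vines in time order.*

*(iii) For the chain in (ii), every stationary SVC of order $k\ge2$ with $R(S)\le\kappa$ satisfies*
$$\mathrm{KL}(C_{1:k}\Vert S_{1:k})\ge\left(\tfrac12-o(1)\right)\log(1/\kappa)\qquad(\kappa\to0).$$

The competitors in (i) and (ii) need not be truncated, smooth or stationary. Part (iii) sharpens the observation of Spanhel and Kurz (2019) that the true first tree may be suboptimal. For $k=2$ it says that, along *every* sequence of models that minimizes the divergence rate, the KLD of the first-tree copula from the true bivariate margin tends to infinity.

The last result shows that the term $\tau_k$ in (1) cannot be dropped, even if all trees and all structures are allowed.

**Theorem 4 (Linear error without truncation).** *There is $\gamma>0$ such that, for every sufficiently large $d$, some copula $C$ whose density is constant on the cells of the $2$-grid satisfies $\mathrm{KL}(C\Vert S)\ge\gamma d$ for all SVCs $S$ on all regular vines.*

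## 6. Conclusion

For smooth vine copulas with a fixed truncation level, the simplifying assumption costs at most a logarithmic amount of expected log-likelihood. For stationary processes with finite information rate, its cost per observation can be made arbitrarily small. In these settings, a linear gap between the PVC and the best non-simplified truncated model is due to stepwise fitting and not to the class of SVCs.

This does not make our approximations suitable for simulation or interpretation. Their pair-copulas oscillate rapidly, and they give probability at most $N^{-\binom k2}$ to the set on which they reproduce the rounded model. Theorem 3(iii) shows that, for nondegenerate chains, distorted low-dimensional margins are unavoidable near the optimum. Unrestricted joint KLD minimization is thus in conflict with reading the pair-copulas as descriptions of dependence. For that purpose the PVC remains the natural target.

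We have not determined the optimal coefficient of $\log d$ for $k\ge3$. It is also open how much of the gain survives under fixed smoothness constraints on the pair-copulas.

## Appendix

### A.1 A copula whose conditional cdfs take values in prescribed combs

**Lemma 2.** *Let $0<\lambda\le1/2$ and $p,q\in[0,1)$. Let $r\ge3$ be an integer and $M$ a positive multiple of $4r^2$. There are a bounded bivariate copula density $f\ge\lambda$ and a set $\Omega$ of area at least $1-5/r$ such that, for $(y,z)\in\Omega$, we have $f(y,z)=\lambda$ and*
$$M\!\int_0^z\! f(y,z')\,dz'\in[p,p+\lambda)+\mathbb Z,\qquad M\!\int_0^y\! f(y',z)\,dy'\in[q,q+\lambda)+\mathbb Z .$$

*Proof.* Let $\sigma$ be the 1-periodic function equal to $\lambda$ on $[0,1-1/r)$ and to $\lambda+(1-\lambda)r$ on $[1-1/r,1)$. Put $\Sigma(x)=\int_0^x\sigma$. Then $\Sigma(x+1)=\Sigma(x)+1$, and $\Sigma(x)\in[0,\lambda)+\mathbb Z$ whenever $\{x\}<1-1/r$.

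Let $J=[1/r,1-1/r)$. Set $f_0(y,z)=\sigma(M(y+z))$ on $J^2$ and $f_0=1$ elsewhere. Since $M/r$ is an integer, $f_0$ is a copula density, and on $J^2$
$$M\int_0^zf_0(y,z')\,dz'=\Sigma(M(y+z))-\Sigma(My).$$

Let $\psi$ equal $r$ on $[0,1/r)$, zero on $J$, and $-r$ on $[1-1/r,1)$. Let $\phi_p(y)=\{p+\Sigma(My)\}$ on $J$, and extend $\phi_p$ by a constant so that $\int_0^1\phi_p=0$. Then $|\phi_p|\le r/2$. Define
$$f(y,z)=f_0(y,z)+M^{-1}\big[\phi_p(y)\psi(z)+\psi(y)\phi_q(z)\big].$$
The added term has zero row and column integrals, vanishes on $J^2$, and has modulus at most $r^2/M\le1/4$. So $f$ is a copula density and $f\ge\lambda$.

On $J^2$ we have $\psi(y)=0$ and $\int_0^z\psi=1$. Therefore
$$M\int_0^zf(y,z')\,dz'\equiv p+\Sigma(M(y+z))\pmod 1,$$
and the same holds for the other integral with $q$ in place of $p$. Take $\Omega=\{(y,z)\in J^2:\{M(y+z)\}<1-1/r\}$, which has area $(1-2/r)^2(1-1/r)\ge1-5/r$. ∎

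### A.2 Proof of Theorem 1

**Step 1: Rounding.** Let $X_v=\lfloor NU_v\rfloor\in\mathcal X=\{0,\dots,N-1\}$ and fix $\delta>0$. For a positive distribution $\pi$ on $\mathcal X^d$ and $e=(a,b;D)$, put
$$\rho_e(x)=\frac{\pi(x_a,x_b\mid x_D)}{\pi(x_a\mid x_D)\,\pi(x_b\mid x_D)} .$$
The distributions with uniform univariate margins form a rational polytope that contains a strictly positive point. Its positive rational points are therefore dense. We choose such a point $\pi$ so close to the law of $X$ that $\mathbb E\log\rho_e(X)\ge I(X_a;X_b\mid X_D)-\delta$ for all $e$.

Fix a rational $\theta\in(0,1)$ with $\log(1-\theta)\ge-\delta$. Put $\theta_1=0$ and $\theta_j=\theta$ for $j\ge2$. Put $n_j=-1$ for $j<k$ and $n_k=k-1$. We shall construct pair-copulas such that, for $e\in T_j$ and $j\le k$,
$$\mathbb E\log s_e(W_{a|D},W_{b|D})\ge I(X_a;X_b\mid X_D)+n_j\log N-3\delta .\tag{2}$$
The construction depends on a number $\eta>0$, which is fixed in Step 6.

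**Step 2: Labellings.** We proceed tree by tree. Each pseudo-observation $W_{b|D}$ with $|D|<k$ receives a *labelling*. This is a step function $L_{b|D}:[0,1)\to\mathcal X^{D\cup b}$ with finitely many rational breakpoints, such that
$$\mathrm{Leb}\{L_{b|D}=(x_D,x_b)\}=N^{-|D|}\,\pi(x_b\mid x_D).\tag{3}$$
We say that $W_{b|D}$ is *correctly labelled* if $L_{b|D}(W_{b|D})=(X_D,X_b)$. For $D=\emptyset$ we take $L_{b|\emptyset}(u)=\lfloor Nu\rfloor$, which satisfies (3) and is always correct.

**Step 3: A copula that reads the labels.** Let $e=(a,b;D)\in T_j$, and suppose that the labellings of its two inputs are given. For $L_{a|D}(y)=(x_D,x_a)$ and $L_{b|D}(z)=(x'_D,x_b)$, define
$$g_e(y,z)=\begin{cases}(1-\theta_j)N^{j-1}\rho_e(x_a,x_b,x_D)&\text{if }x_D=x'_D,\\ \theta_j/(1-N^{1-j})&\text{otherwise.}\end{cases}$$
The second case does not occur for $j=1$. If $y$ has label $m=(x_D,x_a)$, then (3) gives
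$$\int_{\{L_{b|D}=(x_D,x_b)\}}g_e(y,z)\,dz=(1-\theta_j)\,\pi(x_b\mid m).\tag{4}$$
The points $z$ with $x_D'\ne x_D$ have measure $1-N^{1-j}$ and contribute $\theta_j$. So every row integrates to one, and by symmetry so does every column. Thus $g_e$ is a copula density with positive rational values. If $j=k$, we set $s_e=g_e$.

**Step 4: Writing new labels.** Let $j<k$ and $\lambda=N^{-j}$. Number the words $m\in\mathcal X^{D\cup a}$ by $i(m)\in\{0,\dots,N^j-1\}$, and number the words $m'\in\mathcal X^{D\cup b}$ in the same way. Choose $n$ such that both input labellings are constant on the intervals of the $n$-grid.

Given $U_D$, the inputs $W_{a|D}$ and $W_{b|D}$ are bi-Lipschitz functions of $U_a$ and $U_b$, respectively. Their joint law, which is fixed by the lower trees, is therefore absolutely continuous. Choose $r\ge3$ such that this law gives probability at most $\eta$ to every set of area at most $5/r$. Then choose a positive integer $K$ such that $Kg/n$ is a multiple of $4r^2$ for every value $g$ of $g_e$.

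Consider a square of the $n$-grid with lower left corner $(y_0,z_0)$, on which $g_e=g$ and the two labels are $m$ and $m'$. On this square set
$$s_e(y,z)=g\cdot f\big(n(y-y_0),\,n(z-z_0)\big),$$
where $f$ comes from Lemma 2 with $M=Kg/n$, $p=i(m)\lambda$ and $q=i(m')\lambda$. Row and column integrals over the square are unchanged, so $s_e$ is a copula density. Moreover $s_e\ge\lambda g_e$, with equality on the union $\Omega_e$ of the rescaled sets $\Omega$. The input pair lies in $\Omega_e$ with probability at least $1-\eta$.

**Step 5: Labelling the outputs.** The combs
$$\Gamma_m=\big\{w\in[0,1):\ \{Kw\}\in[i(m)\lambda,\,(i(m)+1)\lambda)\big\}$$
partition $[0,1)$. For $y$ with label $m$, let $G_m(z)=\int_0^zg_e(y,z')\,dz'$. This function is strictly increasing and maps $n$-grid points to $K$-grid points. On the square considered above,
$$\int_0^zs_e(y,z')\,dz'=G_m(z_0)+\frac MK\int_0^{n(z-z_0)}f\big(n(y-y_0),z'\big)\,dz' .$$
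This value lies in $G_m([z_0,z_0+1/n))$. By Lemma 2, it also lies in $\Gamma_m$ if $(y,z)\in\Omega_e$.

For $m=(x_D,x_a)$ let $B_{m,x_b}=G_m(\{L_{b|D}=(x_D,x_b)\})$. For fixed $m$ these sets are disjoint unions of $K$-grid intervals. By (4), the set $\Gamma_m\cap B_{m,x_b}$ has length $\lambda(1-\theta_j)\pi(x_b\mid m)$. We give it the label $(m,x_b)$. The rest of $\Gamma_m$ has length $\lambda\theta_j$. We cut it at rational points and assign the labels $(m,x_b)$ in the proportions $\pi(x_b\mid m)$.

This defines $L_{b|D\cup a}$, and (3) holds. The labelling $L_{a|D\cup b}$ is defined symmetrically. By construction, if both inputs are correctly labelled and their pair lies in $\Omega_e$, then both outputs are correctly labelled.

**Step 6: The likelihood.** Let $e\in T_j$ with $j\le k$. The block of $e$ contains at most $k^2$ edges. With probability at least $1-k^2\eta$, each of these edges $e'$ that lies below tree $k$ has its input pair in $\Omega_{e'}$. On this event the inputs of $e$ are correctly labelled, and
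$$s_e(W_{a|D},W_{b|D})=(1-\theta_j)\,N^{n_j}\rho_e(X).$$
Everywhere, $s_e\ge N^{-k}\min g_e$. This bound depends only on $\pi,\theta,N,k$, and not on $\eta$. Hence (2) holds if $\eta$ is small enough.

**Step 7: Summation.** Since $T_j$ has $d-j$ edges, the coefficients of $\log N$ add up to
$$\sum_{j\le k}(d-j)n_j=-\sum_{j<k}(k-j)=-\binom k2 .$$
Order the variables so that every initial segment is a block. By (V2) and the chain rule, $\mathcal I(C)$ is the sum of $I(U_a;U_b\mid U_D)$ over all edges. The first $k$ trees contribute $\sum_vI(U_v;U_{P_v})$, where $P_v$ consists of the first $k$ variables in the list of (V2), or of all of them if there are fewer. The same grouping applies to $X$.

Since $\mathrm{KL}(C_A\Vert\bar C_A)=\mathcal I(C_A)-\mathcal I(\bar C_A)$,
$$I(U_v;U_{P_v})-I(X_v;X_{P_v})=\mathrm{KL}(C_{P_v\cup v}\Vert\bar C_{P_v\cup v})-\mathrm{KL}(C_{P_v}\Vert\bar C_{P_v})\le\omega_k(N).$$
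The last step uses that $P_v\cup v$ lies in a block of size $k+1$. Summing (2) over the edges and taking $\delta=\varepsilon/(3kd)$ gives (1). ∎

### A.3 Proofs of Corollary 1 and Theorem 2

For Corollary 1(i), take $N=\lceil(1+\Lambda)\sqrt d\,\rceil\le(2+\Lambda)\sqrt d$. On every cell, $|\log(c_A/\bar c_A)|\le\Lambda/N\le1$. Bounding the KLD by the $\chi^2$-divergence gives
$$\omega_k(N)\le(e^{\Lambda/N}-1)^2\le3\Lambda^2/N^2\le3/d,$$
and (1) yields the claim. In (ii) we have $\omega_k(N)=0$.

For Theorem 2, only the upper bound needs proof. In Step 1 choose $\pi$ on $\mathcal X^{k+1}$, with the additional constraint that its first and last $k$-dimensional margins agree. These constraints again define a rational polytope, which contains both the uniform distribution and the law of $X_{1:k+1}$. By stationarity, the same choices can be made at all edges of a tree. The resulting SVC is stationary.

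Its transition density has one factor from each tree, and $\sum_{j\le k}n_j=0$. So (2) and the chain rule give
$$R(S)\le\iota-I(X_{k+1};X_{1:k})+3k\delta .$$
As $N\to\infty$ through powers of two, $I(X_{k+1};X_{1:k})$ increases to $\iota_k$. ∎

### A.4 Proof of Proposition 1

By induction over the trees, each $W_{a|D}$ is a function of the triple containing $a$. Indeed, an edge whose conditioned variables lie in different triples then has independent inputs. It receives the independence copula and leaves its inputs unchanged.

Order the variables so that every initial segment is a block, and let $v$ be the last member of a triple $\{a,b,v\}$. By (V2) we may name $a$ and $b$ so that the edges joining them to $v$ are $(v,a;D)$ and $(v,b;D')$ with $D\cup a\subset D'$. The first edge has inputs $(U_v,U_a)$. The edge of the pair $\{a,b\}$ lies inside the block $D'\cup b$, which does not contain $v$, so it has inputs $(U_a,U_b)$. The inputs of $(v,b;D')$ are therefore the conditional cdfs of $U_v$ and $U_b$ given $U_a$, evaluated at the data.

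These three edges carry the trivariate PVC with conditioning variable $a$. The whole PVC is thus a product of $m$ trivariate PVCs. Each of the three possible factors differs from $C_3$, and we take for $\gamma$ any positive lower bound on their divergences. ∎

### A.5 Proof of Lemma 1

For each assignment of roles,
$$F_{x,y}(u)=u+\vartheta\,Q(x,y,u),\qquad Q=\sum_{n=1}^3\cos(n\xi)\cos(n\zeta)\,\Phi_n(u).$$
Here $\xi$ and $\zeta$ are fixed multiples of $x$ and $y$, and $\Phi_1,\Phi_2,\Phi_3$ are linearly independent. As $\vartheta\to0$, the triple $\vartheta^{-1}(V,\partial_xV,\partial_yV)$ converges uniformly to $(\partial_yQ,\partial_x\partial_yQ,\partial_y^2Q)$. Up to nonzero factors that do not depend on $n$, the coefficients of $\Phi_n$ in these three functions are
$$\big(n\cos n\xi\sin n\zeta,\ \ n^2\sin n\xi\sin n\zeta,\ \ n^2\cos n\xi\cos n\zeta\big).$$
At $(\xi,\zeta)=(\pi/3,\pi/2)$ these vectors are $(\frac12,\frac{\sqrt3}2,0)$, $(0,0,2)$ and $(3,0,0)$, which are independent. For small $\vartheta$, the $L^2$ Gram determinant of $V,\partial_xV,\partial_yV$ is therefore nonzero at one point. It is real-analytic in $(x,y)$, so it is nonzero almost everywhere. ∎

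### A.6 Proof of Theorem 3

For blocks $E$ and $E\cup v$, the *prediction loss* of $v$ is the expected KLD between the conditional laws of $U_v$ given $U_E$ under $C$ and under $S$.

**Lemma 3.** *Let $C_3$ be nondegenerate and let $S$ be any SVC. In the notation of (V2), let $i<j$, $x=U_{b_i}$ and $y=U_{b_j}$. Suppose that under $C$:*

- *$(x,y,U_v)$ has copula $C_3$, up to the order of the coordinates;*
- *$U_v$ is independent of $U_E$ given $(x,y)$;*
- *$y$ is independent of $U_{D_{j-1}}$ given $x$.*

*If the prediction loss of $v$ is at most $\kappa$, then $\mathrm{KL}(C_E\Vert S_E)\ge(\frac12-o(1))\log(1/\kappa)$ as $\kappa\to0$. The term $o(1)$ depends only on $C_3$ and $\kappa$.*

*Proof.* Norms are supremum norms. The letter $K$ denotes constants that depend only on $C_3$ and on the square $\mathcal R$ introduced below.

**Step 1: A local inequality.** Fix an interior point at which $V,\partial_xV,\partial_yV$ are independent. We claim that on a sufficiently small square $\mathcal R$ around it,
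$$|x-x'|\,|y_1-y_2|\le K\,\big\Vert F_{x,y_2}\circ F_{x,y_1}^{-1}-F_{x',y_2'}\circ F_{x',y_1'}^{-1}\big\Vert\tag{5}$$
whenever all four index pairs lie in $\mathcal R$.

Write $F_{x,y+\Delta}\circ F_{x,y}^{-1}=\mathrm{id}+\Delta\,Z(x,y,\Delta)$ with
$$Z(x,y,\Delta)=\int_0^1(\partial_yF)_{x,y+t\Delta}\circ F_{x,y}^{-1}\,dt .$$
The map $Z$ is continuously differentiable with values in the continuous functions, and $Z(x,y,0)=V_{x,y}$. Put $\Delta=y_2-y_1$ and $\Delta'=y_2'-y_1'$, and abbreviate $Z=Z(x,y_1,\Delta)$ and $Z'=Z(x',y_1',\Delta')$. The difference in (5) equals
$$(\Delta-\Delta')Z'+\Delta(Z-Z')=p_1V+p_2\,\partial_xV+p_3\,\partial_yV+o(|p|),$$
where $p=(\Delta-\Delta',\ \Delta(x-x'),\ \Delta(y_1-y_1'))$. The three functions are taken at the centre of $\mathcal R$, and the error term is uniform as $\mathcal R$ shrinks. By linear independence, the norm is at least $|p|/K\ge|p_2|/K$. This proves (5).

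**Step 2: Splitting the model cdf.** Let $\alpha=U_{D_{j-1}}$ and $\beta=(W_{b_l|D_{l-1}})_{l\ge j}$. The pair $(\alpha,\beta)$ is in bijection with $U_E$, so we can write $x=x(\alpha)$ and $y=y(\alpha,\beta)$. Under $S$, the vector $\beta$ is uniform and independent of $\alpha$. Let $\ell(\alpha,\beta)$ be the conditional density of $\beta$ given $\alpha$ under $C$. The chain rule gives
$$\mathrm{KL}(C_E\Vert S_E)\ge\mathbb E\log\ell .\tag{6}$$

By Definition 1, the conditional cdf of $U_v$ under $S$ is a composition of one homeomorphism for each edge $(v,b_l;D_{l-1})$. Those with $l<j$ depend only on $\alpha$, and the others only on $\beta$. The cdf therefore has the form $G_{\alpha,\beta}=B_\beta\circ A_\alpha$.

**Step 3: Accurate prediction forces $\ell$ to be large.** Let $\epsilon=\sqrt\kappa\log(1/\kappa)$ and $\ell_0=1/(\epsilon\log^2(1/\epsilon))$. Define
$$\mathcal E=\big\{(\alpha,\beta):\ (x,y)\in\mathcal R,\ \ \Vert G_{\alpha,\beta}-F_{x,y}\Vert\le\epsilon,\ \ \ell\le\ell_0\big\}.$$
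For two values $\alpha,\alpha'$, let $\mathcal B_{\alpha,\alpha'}$ be the set of $\beta$ for which both $(\alpha,\beta)$ and $(\alpha',\beta)$ lie in $\mathcal E$. Write $x=x(\alpha)$ and $x'=x(\alpha')$. For $\beta_1,\beta_2\in\mathcal B_{\alpha,\alpha'}$,
$$G_{\alpha,\beta_2}\circ G_{\alpha,\beta_1}^{-1}=B_{\beta_2}\circ B_{\beta_1}^{-1}=G_{\alpha',\beta_2}\circ G_{\alpha',\beta_1}^{-1}.$$

The true cdfs are uniformly bi-Lipschitz. Replacing each $G$ by the corresponding $F$ thus changes either side by at most $K\epsilon$. By (5), the values $y(\alpha,\beta)$ with $\beta\in\mathcal B_{\alpha,\alpha'}$ lie in an interval of length $K\epsilon/|x-x'|$. The conditional density of $y$ given $\alpha$ is bounded, so
$$\mathbb P(\beta\in\mathcal B_{\alpha,\alpha'}\mid\alpha)\le\min\{1,\ K\epsilon/|x-x'|\}.$$

Let $\mu$ be the law of $\alpha$. By the Cauchy-Schwarz inequality in $\beta$,
$$\begin{aligned}\mathbb P(\mathcal E)^2&\le\int\Big(\int\ell\,1_{\mathcal E}\,d\mu\Big)^2d\beta\\&\le\ell_0\iint\mathbb P(\beta\in\mathcal B_{\alpha,\alpha'}\mid\alpha)\,\mu(d\alpha)\,\mu(d\alpha')\ \le\ K\ell_0\,\epsilon\log(1/\epsilon).\end{aligned}$$
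The last step uses that $x$ and $x'$ are independent and uniform under $\mu\otimes\mu$. Hence $\mathbb P(\mathcal E)\to0$ as $\kappa\to0$.

**Step 4: Conclusion.** By the inequalities of Pinsker and Markov,
$$\mathbb P\big(\Vert G_{\alpha,\beta}-F_{x,y}\Vert>\epsilon\big)\le\kappa/(2\epsilon^2)\to0 .$$
By nondegeneracy, finitely many squares $\mathcal R$ contain $(x,y)$ with probability arbitrarily close to one. Therefore $\mathbb P(\ell>\ell_0)\to1$. Since $t\log t\ge-1$ for $t>0$,
$$\mathbb E\log\ell\ge\mathbb P(\ell>\ell_0)\log\ell_0-1=\left(\tfrac12-o(1)\right)\log(1/\kappa).$$
Together with (6), this proves the lemma. ∎

We now prove Theorem 3. The upper bounds in (i) and (ii) follow from Corollary 1(i) with $k=2$.

For the lower bound in (i), we may assume that $\mathrm{KL}(C\Vert S)\le\log d$. Order the variables so that every initial segment is a block. The prediction losses are nonnegative and add up to $\mathrm{KL}(C\Vert S)$. So the last member $v$ of some triple has prediction loss at most $\kappa=(\log d)/m$. Lemma 3 applies, with $E$ the set of predecessors of $v$ and $b_i,b_j$ the other members of its triple. It gives
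$$\mathrm{KL}(C\Vert S)\ge\mathrm{KL}(C_E\Vert S_E)\ge\left(\tfrac12-o(1)\right)\log d .$$

In (ii), some $t\ge3$ likewise has prediction loss at most $(\log d)/(d-2)$. Apply Lemma 3 with $v=t$, $b_1=t-1$, $b_2=t-2$ and $(i,j)=(1,2)$. In (iii), $R(S)$ is the prediction loss of $v=k+1$ given $E=\{1,\dots,k\}$, and the lemma applies in the same way. ∎

### A.7 Proof of Theorem 4

**Step 1: The copula.** Let $n=\lfloor d/2\rfloor$ and $r=\lfloor n/4\rfloor$. A uniformly random matrix over $\mathbb F_2$ falls short of full rank by $q$ or more with probability at most $4\cdot2^{-q^2}$. This follows from a union bound over the $q$-dimensional subspaces that could lie in its kernel on the shorter side. A further union bound over sets of rows shows that, for large $d$, there is a $d\times n$ matrix $M$ without zero rows in which every set $A$ of rows has rank
$$\operatorname{rk}A\ge\min(|A|,n)-2\sqrt d .\tag{7}$$

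Let $X=MZ$ with $Z$ uniform on $\mathbb F_2^n$. Let $U_v=(X_v+\xi_v)/2$, where the $\xi_v$ are uniform on $[0,1)$ and independent of each other and of $Z$. This defines $C$. Fix any SVC $S$ on any regular vine and write $\mathrm{KL}(C\Vert S)=\kappa d$. We may assume that $\kappa\le1/8$.

**Step 2: An independence property of SVCs.** For a block $D$, let $W^D$ collect all pseudo-observations $W_{v|E}$ with $D\subset E$. We claim that $W^D$ is independent of $U_D$ under $S$.

Follow a chain of blocks from $D$ to $\{1,\dots,d\}$, and consider a step from $A$ to $A\cup v$. By (V2), the new entries of $W^D$ are the $W_{v|D_i}$ with $D\subset D_i$ and the $W_{b_i|D_{i-1}\cup v}$ with $D\subset D_{i-1}$. Starting from $W_{v|A}$, we can invert the recursion of Definition 1 and recover all of them. This needs only the $W_{b_i|D_{i-1}}$ with $D\subset D_{i-1}$, which are earlier entries of $W^D$.

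So $W^D$ is a function of the successive $W_{v|A}$ along the chain. Under $S$ these are jointly independent of $U_D$, which proves the claim. Mutual information is the smallest divergence from a product law, so under $C$
$$I(U_D;W^D)\le\kappa d .\tag{8}$$

**Step 3: Decoding.** Let $E$ be a union of blocks that all contain $D$, with $|E|\le n$. Writing $h_2$ for the binary entropy function, we claim that
$$H(X_{E\setminus D}\mid W^D)\le2\sqrt d+d\,h_2(\sqrt{2\kappa}).\tag{9}$$

Follow a chain from $D$ to each of these blocks in turn, and list the variables $v_1,v_2,\dots$ of $E\setminus D$ in order of first appearance. Each $v_l$ comes with an entry $Y_l=W_{v_l|E_l}$ of $W^D$, where $D\subset E_l\subset D\cup\{v_1,\dots,v_{l-1}\}$. Given the earlier variables, $Y_l$ is a strictly increasing function of $U_{v_l}$.

Call $l$ *free* if row $v_l$ is not in the span of the rows in $D\cup\{v_1,\dots,v_{l-1}\}$. By (7), at most $2\sqrt d$ indices are not free. For a free index, $U_{v_l}$ is uniform given $(U_D,Y_{1:l-1})$. It therefore equals the conditional cdf of $Y_l$ given $(U_D,Y_{1:l-1})$, evaluated at $Y_l$.

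Let $\hat U_l$ be the conditional cdf of $Y_l$ given $Y_{1:l-1}$ alone, evaluated at $Y_l$. This is a function of $W^D$. Let $\delta_l$ be the supremum distance between the two conditional cdfs. Pinsker's inequality and (8) give
$$\sum_l\mathbb E\delta_l^2\le\tfrac12\sum_lI(U_D;Y_l\mid Y_{1:l-1})\le\kappa d/2 .$$

For a free index, the guess $1\{\hat U_l\ge1/2\}$ can differ from $X_{v_l}$ only if $|U_{v_l}-1/2|\le\delta_l$. This has probability at most $2\,\mathbb E\delta_l$. These probabilities sum to at most $d\sqrt{2\kappa}$. Fano's inequality and the concavity of $h_2$ now give (9).

**Step 4: Choice of the blocks.** The tree $T_{n-r}$ has $d-n+r\ge3r$ edges. The branches at a centroid can be split into two groups, each containing at least a third of the edges. After pruning, we obtain two subtrees with $r$ edges each and exactly one common node. Let $E'$ and $E''$ be the unions of their nodes.

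Adjacent nodes differ by the exchange of one variable, so adding a node to a subtree adds at most one variable. The whole tree has $d-n+r$ edges and covers all $d$ variables, so each added node adds exactly one. Hence $|E'|=|E''|=n$ and $|E'\cup E''|=n+r$.

Consider any subtree of $T_j$, $j\ge2$, with $q\ge2$ nodes. The intersections of its adjacent nodes are at most $q-1$ nodes of $T_{j-1}$. They again form a subtree, because two intersections taken at the same node are equal or adjacent. Iterating this, we find a block of size at least $n-3r\ge r$ that is contained in all $2r+1$ chosen nodes. Let $D$ be a block of size $r$ inside it.

**Step 5: Conclusion.** The set $F=(E'\cup E'')\setminus D$ has $n$ elements. By (7),
$$I(X_D;X_F)=\big(\operatorname{rk}D+\operatorname{rk}F-\operatorname{rk}(D\cup F)\big)\log2\ge(r-4\sqrt d)\log2 .$$
On the other hand, (8) and (9), the latter applied to $E'$ and to $E''$, give
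$$I(X_D;X_F)\le I(U_D;W^D)+H(X_F\mid W^D)\le\kappa d+4\sqrt d+2d\,h_2(\sqrt{2\kappa}).$$
Since $r/d\to1/8$, we obtain $\kappa+2h_2(\sqrt{2\kappa})\ge\frac18\log2-o(1)$. For large $d$, this bounds $\kappa$ below by a positive absolute constant. ∎
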